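# On Stratum-Wise Double Robustness Under Missingness Not at Random With a Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that an outcome is missing not at random, that a shadow variable is recorded for everyone, and that the target is the outcome mean. Existing doubly robust estimators need one working model to be correct over the whole range of the outcome, and the original ones also need a correct odds ratio model. We divide the range into $K$ strata and construct an estimator that is root-$n$ consistent if, in each stratum, either the propensity score model or the outcome model is correct. The correct model may differ between strata. Odds ratios between strata are unrestricted, so a categorical outcome needs no odds ratio model. A second estimator does not require the estimating equations to have a unique solution. Its risk is at most of order $n^{-1/2}+\sum_k\epsilon_k\eta_k$, where $\epsilon_k$ and $\eta_k$ are the unknown errors of the two models in stratum $k$. We prove that this rate is minimax, so the $2^K$ protected patterns of misspecification cannot be extended.

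## 1. Introduction

A doubly robust estimator combines two working models and remains consistent when one of them fails. Under missingness not at random this is hard to achieve, because the propensity score depends on the missing outcome and can only be fitted indirectly. A shadow variable, such as a proxy for the outcome, makes indirect fitting possible (D'Haultfœuille, 2010; Wang et al., 2014).

Let $Y$ be the outcome, $R$ the indicator that $Y$ is observed, $X$ a vector of covariates and $Z$ the shadow variable. We observe $n$ independent copies of $(X,Z,R,RY)$ and wish to estimate $\mu=E(Y)$.

**Assumption 1.** $Z\perp\!\!\!\perp R\mid (Y,X)$, and $0<\mathrm{pr}(R=1\mid Y,X)<1$.

Miao & Tchetgen Tchetgen (2016) specify three models: one for the log odds ratio relating $R$ and $Y$, one for the propensity score at a baseline outcome, and one for the law of $(Z,Y)$ given $X$ among complete cases. Their Theorem 1 gives three estimators that are consistent if the first model is correct, one of the other two is correct, and the limiting estimating equations have a unique solution. Miao et al. (2024) supply the efficiency theory, and Han (2018) allows several candidate pairs of models, one of which must be correct.

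Later work avoids the odds ratio model by assuming more about the outcome. Zhao & Ma (2022) use a correct full-data regression model. Li et al. (2023) use a representer, that is, a function $\delta$ with $E\{\delta(X,Z)\mid X,Y\}=Y$. Combining a representer with inverse probability weights gives a bias that is a product of two errors, as in the general theory of Ghassami et al. (2022) and Bennett et al. (2022). Recent work treats partial and weak identification (Chen et al., 2026; Bücker, 2026).

To our knowledge, all these guarantees of model robustness require some working model to hold at every outcome value. In practice, nonresponse may be well understood among healthy subjects, while the proxy is well understood only among the diseased. We show that such partial knowledge suffices, even if one does not know which model is correct where, and we determine the best possible rate of estimation under arbitrary amounts of misspecification.

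## 2. Stratum-wise doubly robust estimators

Partition the range of $Y$ into disjoint intervals $\mathcal Y_1,\dots,\mathcal Y_K$, called strata, which may be single points. Put $I_k=R\,1(Y\in\mathcal Y_k)$ and $\nu_k(dx)=\mathrm{pr}(I_k=1,X\in dx)$. Let $f_k(z,y\mid x)$ be the density of $(Z,Y)$ given $X=x$ and $I_k=1$, with respect to a probability measure $\lambda_k$. We model the odds of nonresponse as

$$
w(x,y)=\frac{\mathrm{pr}(R=0\mid x,y)}{\mathrm{pr}(R=1\mid x,y)}=a_k(x)\exp\{\mathrm{OR}(y\mid x;\gamma_0)\}\qquad(y\in\mathcal Y_k),\tag{1}
$$

where $a_1,\dots,a_K$ are unrestricted. For $K=1$ this is the odds ratio assumption of Miao & Tchetgen Tchetgen (2016). It becomes weaker as the partition is refined. For a categorical outcome with one level per stratum we set $\mathrm{OR}=0$ and omit $\gamma$, and (1) is then no restriction at all.

Each stratum has a *propensity score model* $a(x;\alpha_k)$ for $a_k$ and an *outcome model* $f_k(z,y\mid x;\beta_k)$ for $f_k$. Write $\theta=(\alpha_1,\dots,\alpha_K,\gamma)$. Let $w_\theta$ be the corresponding working version of (1), and let $W_\theta=1+w_\theta$.

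Given candidate densities $g=(g_1,\dots,g_K)$ and a function $D(x,y,z)$, define

$$
N_k(x;\gamma)=\int e^{\mathrm{OR}(y\mid x;\gamma)}g_k\,d\lambda_k,\qquad
E_k(D\mid x;\gamma)=\frac{\int D\,e^{\mathrm{OR}(y\mid x;\gamma)}g_k\,d\lambda_k}{N_k(x;\gamma)}.
$$

Choose a vector function $u(z)$ such that the matrix $M$ with columns $q_k(x;\gamma)=E_k(u\mid x;\gamma)$ has rank $K$. This is how relevance of the shadow variable enters. Put

$$
(d_1,\dots,d_K)^\top=(M^\top M)^{-1}M^\top u(z),\qquad \Pi D=\sum_k d_k\,E_k(D\mid x;\gamma).
$$

These are functions of $(x,z)$, so they are observed for everyone. By construction,

$$
E_j(d_k\mid x;\gamma)=1(j=k),\qquad E_j(D-\Pi D\mid x;\gamma)=0 .\tag{2}
$$

Let $\widehat E$ denote the empirical mean. Take $H(x)$ and $G(x,z)$ with the dimensions of $\alpha_k$ and $\gamma$, and define

$$
U_k(\theta)=\widehat E\{(RW_\theta-1)\,d_kH\}\quad(k=1,\dots,K),\qquad
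U_0(\theta)=\widehat E\{(RW_\theta-1)(G-\Pi G)\},
$$

$$
\widehat\mu(\theta)=\widehat E\{RW_\theta(Y-\delta)+\delta\},\qquad \delta=\delta_0+\Pi(Y-\delta_0).
$$

Here $\delta_0(x,z;\beta)$ is an optional working representer, which may be zero.

For the first estimator, let $\widehat\beta_k$ solve the score equation among cases with $I_k=1$, and set $g_k=f_k(\cdot\,;\widehat\beta_k)$. Let $\widehat\theta$ solve $U_0=\dots=U_K=0$, and put $\widehat\mu=\widehat\mu(\widehat\theta)$.

**Theorem 1.** *Suppose that Assumption 1 and regularity conditions (a)–(c) of the Appendix hold. Then $\widehat\mu$ is consistent, and $n^{1/2}(\widehat\mu-\mu)$ is asymptotically normal with mean zero, in each of the following cases:*

*(i) model (1) holds and, in every stratum, at least one of the two working models is correct;*

*(ii) all outcome models are correct and $\delta_0$ is a representer at the true $\beta$, whether or not (1) holds.*

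Case (i) comprises $2^K$ patterns. The protection comes from (2): if the outcome model is correct in stratum $j$, an incorrect propensity score there does not affect the equations for the other strata.

Theorem 1 concerns a fixed law, and its regularity conditions still include uniqueness of the limiting solution. That condition depends on the misspecified models and is difficult to verify. We now replace it by a condition on the shadow variable, and allow every working model to be wrong. Let $B$ and $\kappa$ be known positive constants.

**Assumption 2.** There are known closed convex sets $\mathcal Q_k\subset L^2(\lambda_k)$ of probability densities, with norms at most $B$, such that:

(i) $f_k(\cdot\mid x)\in\mathcal Q_k$ for all $x$ and $k$;

(ii) the smallest singular value of $M$ is at least $\kappa$, for all $x$, $\gamma$ and $g\in\prod_k\mathcal Q_k$;

(iii) $E\{R\rho(X;\gamma,\gamma')\}\ge\kappa|\gamma-\gamma'|$ for all $\gamma,\gamma'$, where $\rho(x;\gamma,\gamma')$ is the infimum over $g\in\prod_k\mathcal Q_k$ of the distance between the span of the $q_k(x;\gamma)$ and the convex hull of the $q_k(x;\gamma')$.

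For a categorical outcome, (iii) is void. The assumption then holds, for example, if $Z$ is a misclassified version of $Y$ with $\mathrm{pr}(Z=Y\mid X,Y)\ge p>1/2$. Indeed, with $u$ the vector of category indicators, diagonal dominance gives $\|Mv\|_1\ge(2p-1)\|v\|_1$. A continuous example is given in the Appendix. No smoothness in $x$ is assumed.

From now on take the logistic models $a(x;\alpha_k)=\exp\{\alpha_k^\top H(x)\}$ and $\mathrm{OR}(y\mid x;\gamma)=\gamma^\top t(x,y)$. The parameters $\alpha_k\in A$, $\gamma\in\Gamma$ and $\beta_k$ range over compact convex sets. Suppose that $H$, $t$, $u$, the working densities and their first two derivatives in $\beta_k$ are bounded by $B$. Write $\|\cdot\|_k$ for the norm of $L^2(\nu_k\times\lambda_k)$.

Let $\mathcal P$ be the class of laws with $Y\in[0,1]$ that satisfy Assumptions 1 and 2, model (1), and

$$
B^{-1}\le a_k\le B,\qquad E(I_kHH^\top)\succeq\kappa\,\mathrm{Id},\qquad
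\|f_k(\cdot\,;\beta_k)-f_k(\cdot\,;\beta_k')\|_k\ge\kappa|\beta_k-\beta_k'| .\tag{3}
$$

The errors of the working models are

$$
\epsilon_k=\min_{\alpha_k}\|a(\cdot\,;\alpha_k)-a_k\|_k,\qquad \eta_k=\min_{\beta_k}\|f_k(\cdot\,;\beta_k)-f_k\|_k .
$$

The second estimator uses constants $\tau$ and $J$, a finite list $\Phi(g)$ of test functions, and a particular $G$ whose dimension may exceed that of $\gamma$. These are constructed in the Appendix from known quantities. Split the sample into three nearly equal parts.

*Step 1.* On the first part, obtain $\widehat\beta_k$ by minimizing
$$\widehat E\Big[I_k\Big\{\int f_k(\cdot\mid X;\beta_k)^2d\lambda_k-2f_k(Z,Y\mid X;\beta_k)\Big\}\Big].$$
Let $g_k(\cdot\mid x)$ be the projection of the fitted density onto $\mathcal Q_k$.

*Step 2.* Divide the second part into $J$ nearly equal blocks and use one block per round. For each $k$ and $\phi\in\Phi(g)$, compute
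$$\widehat E\Big[I_k\Big\{\phi-\int\phi\,g_k\,d\lambda_k\Big\}\Big].\tag{4}$$
Stop if all these residuals are at most $2\tau$ in absolute value. Otherwise take the first that is not, with sign $\sigma$, and replace $g_k(\cdot\mid x)$ by the projection of $g_k(\cdot\mid x)+\sigma\tau\phi(x,\cdot)$ onto $\mathcal Q_k$.

*Step 3.* On the third part, with the final $g$ and with $\delta_0=0$, form
$$\widehat\Theta=\big\{\theta:\ \alpha_k=\mathrm{proj}_A\{\alpha_k-U_k(\theta)\},\ k=1,\dots,K\big\}.$$
Let $\widetilde\theta$ be a measurable minimizer of $\|U_0\|_\infty$ on $\widehat\Theta$, or any measurable selection from $\widehat\Theta$ if there is no $\gamma$. Let $\widetilde\mu$ be $\widehat\mu(\widetilde\theta)$ truncated to $[0,1]$.

**Theorem 2.** *There is a constant $C$, depending only on $K$, $B$, $\kappa$, the dimension of $u$ and the parameter sets, such that for every law in $\mathcal P$ and every $n\ge3J$,*

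$$
E|\widetilde\mu-\mu|\le C\Big(n^{-1/2}+\sum_{k=1}^K\epsilon_k\eta_k\Big).
$$

The estimator does not use $\epsilon_k$ or $\eta_k$, and neither needs to be small. In particular, $\widetilde\mu$ is root-$n$ consistent uniformly over the union of the $2^K$ submodels of $\mathcal P$ in Theorem 1(i). Step 2 does not make a wrong outcome model consistent. It repairs the fit only in the directions that govern the stability of the estimating equations, and with high probability it never moves a fit further from the truth.

## 3. Relation to previous estimators and optimality

With $K=1$, $u=1$ and $\delta_0=0$, the estimator $\widehat\mu$ is the regression estimator with residual bias correction of Miao & Tchetgen Tchetgen (2016). For $K>1$ one may give each stratum its own copy of their baseline parameters. The two cases of their theorem are then contained in the two extreme patterns, in which all propensity score models or all outcome models are correct. Theorem 1(ii) retains the known protection offered by a representer. The other $2^K-2$ patterns are new.

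The usual product bound for the bias is of order $(\sum\epsilon_k^2)^{1/2}(\sum\eta_k^2)^{1/2}$, which can be of order one when $\sum\epsilon_k\eta_k=0$. If the working models had no unknown parameters, one could simply split the known bias formula over strata. The difficulty is to fit the propensity score without transmitting error between strata.

The following example shows that the usual fits do transmit it. Let $X$, $Y$ and $Z$ be binary, with $\mathrm{pr}(X=x,Y=y,R=1)=1/8$ and $F_y(x)=\mathrm{pr}(Z=1\mid x,y)$.

| | $w(x,0)$ | $w(x,1)$ | $F_0(x)$ | $F_1(x)$ |
|---|---|---|---|---|
| $x=0$ | $1$ | $1/2$ | $1/8$ | $5/8$ |
| $x=1$ | $1$ | $3/2$ | $3/8$ | $7/8$ |

Take working models in which $w$ and $F_0$ do not depend on $x$, and $F_1$ is unrestricted. Only the propensity score model is correct at $y=0$, and only the outcome model at $y=1$. The equation $E(RW-1)=0$ forces the limiting fitted odds to be $1-s$ and $1+s$ for some $s$.

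- The equations of Miao & Tchetgen Tchetgen (2016), with $H=1$ and $G=z$, give $s=(1-s)/16$. Thus $s=1/17$, and their first estimator has bias $s/4=1/68$.
- Augmenting the weights with the fitted representer $(z-1/4)/\{F_1(x)-1/4\}$ gives bias $-s/60$. This is nonzero for $s=1/17$, and also for the value $s=1/8$ obtained with instruments $(1,z)$.
- Our equations give $s=0$ and no bias.

We next show that no estimator improves on the rate in Theorem 2. Suppose that $K\ge2$, $B\ge2$, $\lambda_k=\lambda^Z\times\lambda_k^Y$, $H$ contains the constant $1$, $0$ is interior to $A$, and $0\in\Gamma$. Call $P_0\in\mathcal P$ a *reference law* if:

- $X$ is nonatomic and independent of $(R,Y,Z)$, $w=1$, and $\mathrm{pr}(I_k=1)=1/(2K)$;
- its densities $f_k^0$ belong to the outcome models and are bounded away from zero;
- $\mathcal Q_k$ contains all densities sufficiently close to $f_k^0$ in supremum norm;
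- Assumption 2(iii) and (3) hold with $2\kappa$ in place of $\kappa$.

The last two requirements say that $P_0$ is not on the boundary of $\mathcal P$. For $\bar\epsilon,\bar\eta\in[0,1]^K$, let $\mathcal P(\bar\epsilon,\bar\eta)$ consist of the laws in $\mathcal P$ with $\epsilon_k\le\bar\epsilon_k$ and $\eta_k\le\bar\eta_k$ for every $k$.

**Theorem 3.** *If $\mathcal P$ contains a reference law, there is $c>0$ such that, for all $n$, $\bar\epsilon$ and $\bar\eta$,*

$$
\inf_{\check\mu}\ \sup_{\mathcal P(\bar\epsilon,\bar\eta)}E|\check\mu-\mu|\ \ge\ c\Big(n^{-1/2}+\sum_{k=1}^K\bar\epsilon_k\bar\eta_k\Big).
$$

*The infimum is over all estimators, including those that use $\bar\epsilon$, $\bar\eta$ and the law of $X$.*

Consequently, correctness of a given subset of the $2K$ working models permits uniformly consistent estimation if and only if the subset contains a model from every stratum. For example, a correct propensity score model at a single baseline outcome is not enough.

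Two features of our assumptions may seem to be mere conveniences: convexity in Assumption 2, and model (1) within strata for a continuous outcome. Neither can be dropped in general.

**Proposition 1.** *(i) Let $Y$ and $Z$ be categorical, let $X$ be nonatomic, and let $\mathcal Q_k^\circ$ be any compact sets of probability vectors for $Z$. If their convex hulls admit no linearly dependent selection $q_1,\dots,q_K$, the hulls satisfy Assumption 2(ii) for some $\kappa>0$. Otherwise no estimator of the distribution of $Y$ is uniformly consistent over the laws satisfying Assumption 1 with $f_k(\cdot\mid x)\in\mathcal Q_k^\circ$, even if $w$ is known to lie in $[1/2,2]$ and not to depend on $x$.*

*(ii) Let $Y,Z\in[0,1]$, with strata $[0,1/2)$ and $[1/2,1]$, and let $f_k^0\propto e^{yz}$. There are two laws satisfying Assumption 1 that have the same observed-data law and different means. In both, $w\in[1/2,2]$ is constant on the first stratum, $f_2=f_2^0$, and $f_1$ is arbitrarily close to $f_1^0$ in supremum norm.*

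Part (i) shows that completeness at every $x$, together with a correct propensity score model, does not give uniform consistency. Smucler et al. (2025) prove related impossibility results for nonparametric models.

Several of our tools are borrowed. The functions $d_k$ invert a confusion matrix, as in corrections for misclassification and label shift (Lipton et al., 2018). Choosing nuisance estimating equations to protect the target is the principle of Vermeulen & Vansteelandt (2015). Robustness to $2^K$ patterns is known when $k$ indexes time (Vansteelandt et al., 2007), whereas here it indexes values of the missing variable. Step 2 is a form of the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The lower bounds use the mixing idea of Robins & Ritov (1997). Product-form lower bounds for other functionals are due to Balakrishnan et al. (2023) and Jin & Syrgkanis (2025).

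## 4. Discussion

The proofs of Theorems 1 and 2 apply unchanged to the mean of a bounded function of $Y$, and hence to the probabilities of a categorical outcome. Refining the partition increases robustness, but demands a richer shadow variable and typically a smaller $\kappa$. Our conditions neither imply nor follow from those of methods that model the representer directly or assume that it is smooth.

We have kept $K$ and the parameter dimensions fixed and have not optimized the constants. Asymptotic normality is proved for $\widehat\mu$ only. The limiting distribution of $\widetilde\mu$ and a data-driven choice of strata remain to be studied.

## Appendix

Write $\langle\cdot,\cdot\rangle_k$ for the inner product of $L^2(\nu_k\times\lambda_k)$. Assumption 1 gives $E\{(1-R)D\}=E(RwD)$ for integrable $D(X,Y,Z)$. Hence

$$
E\{(RW_\theta-1)D\}=E\{R(w_\theta-w)D\}=\sum_k\langle(w_\theta-w)D,f_k\rangle_k .\tag{A1}
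$$

In terms of the full data we also have

$$
\widehat\mu(\theta)=\widehat E(Y)+\widehat E\{(RW_\theta-1)(Y-\delta)\}.\tag{A2}
$$

### Proof of Theorem 1

Under (a) and (b), the estimator $(\widehat\beta,\widehat\theta,\widehat\mu)$ converges to the solution $(\beta^*,\theta^*,\mu^*)$ of the limiting equations and is asymptotically normal with the sandwich variance (van der Vaart, 1998, Theorems 5.9 and 5.21). It remains to show that $\mu^*=\mu$.

In case (i), let $\mathcal S$ be the set of strata with a correct propensity score model. Let $\alpha_k^\circ$ be the true value for $k\in\mathcal S$, and a solution in (c) otherwise. Put $\theta^\circ=(\alpha^\circ,\gamma_0)$. For $j\in\mathcal S$, the $j$th term of (A1) vanishes at $\theta^\circ$. For $j\notin\mathcal S$, the limiting $g_j$ equals $f_j$. Therefore

$$
E\{(RW_{\theta^\circ}-1)D\}=\sum_{j\notin\mathcal S}\int\{a(x;\alpha_j^\circ)-a_j(x)\}N_j(x;\gamma_0)E_j(D\mid x;\gamma_0)\,d\nu_j .
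$$

By (2), this is zero for $D=G-\Pi G$, for $D=Y-\delta$, and for $D=d_kH$ with $k\in\mathcal S$. For $D=d_kH$ with $k\notin\mathcal S$, only the term $j=k$ remains, and it is zero by (c). Uniqueness gives $\theta^*=\theta^\circ$, and (A2) gives $\mu^*=\mu$.

In case (ii), the tilt depends only on $(x,y)$, so $E_k(Y-\delta_0\mid x;\gamma)=0$ and $\delta=\delta_0$ at $\beta^*$. Conditioning on $(X,Y,R)$ gives $E\{R(w_\theta-w)(Y-\delta_0)\}=0$ for every $\theta$. Again $\mu^*=\mu$. ∎

### Proof of Theorem 2

Below, $c$ and $C$ are positive constants with the dependence allowed in the theorem. They do not depend on $\tau$ until $\tau$ is fixed. The notation $O(\cdot)$ has the same uniformity.

Let $g_k(\cdot\mid x)\in\mathcal Q_k$ for all $x$ and $k$. Since $t$ and $u$ are bounded, $N_k$ lies in $[c,C]$ and is Lipschitz in $\gamma$, and $q_k$ and its first two derivatives in $\gamma$ are bounded. Also,

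$$
|E_k(D\mid x;\gamma)-E_k(D\mid x;\gamma')|\le C\sup|D|\,|\gamma-\gamma'| .\tag{A3}
$$

By Assumption 2(ii), the functions $d_k$ and the projection $T_\gamma=\mathrm{Id}-M(M^\top M)^{-1}M^\top$ are bounded and Lipschitz in $\gamma$. All these bounds are uniform in $x$ and $g$.

We need two lemmas. The first constructs $G$. If there is no $\gamma$, or $\Gamma$ is a single point, that lemma and all references to $G$ and $U_0$ are omitted.

**Lemma A1.** *From $g$ and known quantities one can construct a fixed number of functions $\zeta_i(x)$, with $|\zeta_i|\le1$, such that for every law in $\mathcal P$ and every $\gamma\in\Gamma$,*

$$
\max_i\sum_k\int a_k\,N_k(x;\gamma_0)\,\zeta_i^\top T_\gamma\,q_k(x;\gamma_0)\,d\nu_k\ge c|\gamma-\gamma_0| .
$$

*Proof.* Both sides vanish at $\gamma=\gamma_0$. For $\gamma\ne\gamma'$, put $\omega=(\gamma'-\gamma)/|\gamma'-\gamma|$. Since $T_\gamma q_k(x;\gamma)=0$,

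$$
\xi_k(x;\gamma,\gamma'):=\frac{T_\gamma q_k(x;\gamma')}{|\gamma'-\gamma|}
=T_\gamma\Big[\int_0^1\partial_\gamma q_k\{x;\gamma+v(\gamma'-\gamma)\}\,dv\Big]\omega .
$$

The right side is Lipschitz in $(\gamma,\gamma',\omega)$. Choose finitely many pairs $(\gamma_i,\gamma_i')$ whose triples form a $\tau_0$-net of all such triples.

Let $p_i(x)$ be the point nearest the origin in the convex hull of the vectors $\xi_k(x;\gamma_i,\gamma_i')$. Put $\zeta_i=p_i/|p_i|$, with $\zeta_i=0$ if $p_i=0$. The nearest-point property gives, for every $k$,

$$
\zeta_i^\top\xi_k(x;\gamma_i,\gamma_i')\ge|p_i(x)|\ge\rho(x;\gamma_i,\gamma_i')/|\gamma_i-\gamma_i'| .
$$

Given $\gamma\ne\gamma_0$, choose $i$ with triple within $\tau_0$ of that of $(\gamma,\gamma_0)$. We have $c\le a_kN_k\le C$, so by Assumption 2(iii) the sum in the lemma is at least $(c\kappa-C\tau_0)|\gamma-\gamma_0|$. Fix $\tau_0$ small enough. ∎

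Let $G$ have components $G_i=\zeta_i(x)^\top u(z)$, so that $G_i-\Pi G_i=\zeta_i^\top T_\gamma u$. Let $\mathcal D$ be the finite collection of components of $d_kH$, $G-\Pi G$ and $Y-\Pi Y$. Each member is a function $D_\gamma$ that is bounded and Lipschitz in $\gamma$.

The list $\Phi(g)$ consists of the functions

$$
C_0^{-1}D_{\gamma'}\,\partial w_\theta/\partial\theta_l ,
$$

where $D\in\mathcal D$, $l$ indexes the coordinates of $\theta$, and $(\theta,\gamma')$ runs over a fixed finite $\tau$-net of its range. The constant $C_0\le C$ is chosen so that these functions are bounded by one. Set $J=\lfloor4B^2/\tau^2\rfloor+1$.

**Lemma A2.** *Let $\widehat\eta_k=\|f_k(\cdot\,;\widehat\beta_k)-f_k\|_k$. Then $E\widehat\eta_k\le\eta_k+Cn^{-1/2}$. Moreover, on an event $\Omega$ of probability at least $1-C_\tau e^{-n/C_\tau}$, the final $g$ satisfies*

$$
\|f_k-g_k\|_k\le\widehat\eta_k,\qquad
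|\langle D_{\gamma'}\,\partial w_\theta/\partial\theta_l,\ f_k-g_k\rangle_k|\le C\min(\tau,\widehat\eta_k)
$$

*for all $k$, $l$, $\theta$, $\gamma'$ and $D\in\mathcal D$. The constant $C_\tau$ may also depend on $\tau$.*

*Proof.* Let $\ell_\beta$ be the loss in Step 1. Its expectation is $\|f_k(\cdot\,;\beta)-f_k\|_k^2-\|f_k\|_k^2$. Let $\beta_k^*$ minimize this, and put $L_n=\sup_\beta|(\widehat E-E)\partial_\beta\ell_\beta|$. By the definition of $\widehat\beta_k$, the mean value theorem and (3),

$$
\widehat\eta_k^2-\eta_k^2\le L_n|\widehat\beta_k-\beta_k^*|\le L_n(\widehat\eta_k+\eta_k)/\kappa .
$$

Thus $\widehat\eta_k\le\eta_k+L_n/\kappa$. For uniformly bounded functions $h_\vartheta$ that are uniformly Lipschitz in a bounded finite-dimensional parameter,

$$
E\sup_\vartheta|(\widehat E-E)h_\vartheta|\le Cn^{-1/2}\tag{A4}
$$

(van der Vaart, 1998, Example 19.7 and Corollary 19.35). Applied to $\partial_\beta\ell_\beta$, this proves the first claim.

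Conditionally on the past, the residual (4) is an average of independent variables in $[-2,2]$ with mean $\langle\phi,f_k-g_k\rangle_k$. Let $\Omega$ be the event that every residual computed is within $\tau$ of its mean. Hoeffding's inequality and a union bound give the stated probability.

Projection onto $\mathcal Q_k$ cannot increase the distance to $f_k(\cdot\mid x)\in\mathcal Q_k$. On $\Omega$, an update has $\sigma\langle\phi,f_k-g_k\rangle_k>\tau$, and so

$$
\|f_k-g_k^{\rm new}\|_k^2\le\|f_k-g_k-\sigma\tau\phi\|_k^2\le\|f_k-g_k\|_k^2-\tau^2 .
$$

Hence $\|f_k-g_k\|_k\le\widehat\eta_k$ throughout. Initially $\sum_k\|f_k-g_k\|_k^2\le4B^2$, so the procedure stops within $J$ rounds. At that point $|\langle\phi,f_k-g_k\rangle_k|\le3\tau$ for all $\phi\in\Phi(g)$.

Since $|\langle h,f_k-g_k\rangle_k|\le2\sup|h|$, Lipschitz continuity extends the bound $C\tau$ from the net to all $(\theta,\gamma')$. The bound $C\widehat\eta_k$ follows from the Cauchy–Schwarz inequality. ∎

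*Proof of Theorem 2.* By Brouwer's theorem, for every $\gamma$ there is an $\alpha\in A^K$ with $(\alpha,\gamma)\in\widehat\Theta$. The set $\widehat\Theta$ is compact, so the estimator exists.

We work on $\Omega$. Let $\alpha_k^*$ attain $\epsilon_k$, and put $\theta^*=(\alpha^*,\gamma_0)$. For any $\theta$ define

$$
\Delta_k=|\alpha_k-\alpha_k^*|,\qquad \Delta_0=|\gamma-\gamma_0|,\qquad V=\sum_{k=1}^K\min(\tau,\widehat\eta_k)(\Delta_k+\Delta_0).
$$

Using the third part of the sample, with $g$ held fixed, define

$$
S_n=\max_{D\in\mathcal D}\sup_\theta|(\widehat E-E)\{(RW_\theta-1)D_\gamma\}|,\qquad b=S_n+\sum_k\epsilon_k\widehat\eta_k .
$$

**1. Replacing $f$ by $g$.** Put $\Psi(\theta;D)=\sum_k\langle(w_\theta-w)D_\gamma,g_k\rangle_k$. On stratum $k$, the difference $w_\theta-w_{\theta^*}$ involves only $(\alpha_k,\gamma)$. Integrating the bound of Lemma A2 along the segment from $\theta^*$ to $\theta$ gives

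$$
|\langle(w_\theta-w_{\theta^*})D_\gamma,f_k-g_k\rangle_k|\le C\min(\tau,\widehat\eta_k)(\Delta_k+\Delta_0).
$$

The Cauchy–Schwarz inequality gives $|\langle(w_{\theta^*}-w)D_\gamma,f_k-g_k\rangle_k|\le C\epsilon_k\widehat\eta_k$. By (A1), for all $\theta$ and $D\in\mathcal D$,

$$
|\widehat E\{(RW_\theta-1)D_\gamma\}-\Psi(\theta;D)|\le C(b+V).\tag{A5}
$$

**2. Evaluating $\Psi$.** By definition,

$$
\Psi(\theta;D)=\sum_j\int\big\{a(x;\alpha_j)N_j(x;\gamma)E_j(D_\gamma\mid x;\gamma)-a_j(x)N_j(x;\gamma_0)E_j(D_\gamma\mid x;\gamma_0)\big\}\,d\nu_j .
$$

Hence (2) and (A3) give

$$
\Psi(\theta;d_kH)=\int N_k(x;\gamma)H\{a(x;\alpha_k)-a_k\}\,d\nu_k+O(\Delta_0),\tag{A6}
$$

$$
\Psi(\theta;G_i-\Pi G_i)=-\sum_k\int a_kN_k(x;\gamma_0)\,\zeta_i^\top T_\gamma q_k(x;\gamma_0)\,d\nu_k,\tag{A7}
$$

$$
\Psi(\theta;Y-\Pi Y)=O(\Delta_0).\tag{A8}
$$

**3. The propensity score parameters.** Let $\theta\in\widehat\Theta$. The projection equation implies $(\alpha_k-\alpha_k^*)^\top U_k(\theta)\le0$. The exponential function has derivative bounded below on bounded sets, so (3) gives

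$$
(\alpha_k-\alpha_k^*)^\top\int N_kH\{a(x;\alpha_k)-a(x;\alpha_k^*)\}\,d\nu_k\ge c\Delta_k^2 .
$$

Also $|\int N_kH\{a(x;\alpha_k^*)-a_k\}\,d\nu_k|\le C\epsilon_k$. With (A5) and (A6), these facts yield

$$
\Delta_k\le C(\epsilon_k+\Delta_0+b+V).
$$

Multiply by $\min(\tau,\widehat\eta_k)$ and sum over $k$. Bound the minimum by $\widehat\eta_k$ in the term containing $\epsilon_k$, and by $\tau$ elsewhere. This gives $V\le Cb+C\tau(\Delta_0+b+V)$. For small $\tau$, therefore,

$$
V\le C(b+\tau\Delta_0)\qquad(\theta\in\widehat\Theta).\tag{A9}
$$

**4. The odds ratio parameter.** At a point of $\widehat\Theta$ with $\gamma=\gamma_0$, expression (A7) vanishes. There $\|U_0\|_\infty\le Cb$, by (A5) and (A9). The same bound holds at the minimizer $\widetilde\theta$. At $\widetilde\theta$, Lemma A1, (A5), (A7) and (A9) then give

$$
c\Delta_0\le Cb+C\tau\Delta_0 .
$$

Fix $\tau$ small enough for (A9) to hold and for the last term to be at most $c\Delta_0/2$. Then $\Delta_0\le Cb$ and $V\le Cb$ at $\widetilde\theta$.

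**5. The mean.** By (A2), (A5) and (A8), $|\widehat\mu(\widetilde\theta)-\widehat E(Y)|\le Cb$ on $\Omega$. Truncation cannot increase the distance to $\mu$, and it bounds the error by one off $\Omega$. Thus

$$
E|\widetilde\mu-\mu|\le E|\widehat E(Y)-\mu|+C\,E(b)+C_\tau e^{-n/C_\tau}.
$$

Conditionally on $g$, (A4) gives $E(S_n)\le Cn^{-1/2}$. Lemma A2 and the bound $\epsilon_k\le C$ complete the proof. ∎

### Proof of Theorem 3

Fix a nonatomic law for $X$, laws $P^1,\dots,P^m$ for $(R,Y,Z)$, and probabilities $\pi_1,\dots,\pi_m$. Partition the covariate space into sets with these probabilities, and use $P^i$ as the conditional law on the $i$th set. The laws obtained from all such partitions form a *family* with *average* $\bar P=\sum\pi_iP^i$. Under every member, $(R,Y,Z)$ has law $\bar P$.

**Lemma A3.** *Suppose that two families have averages $\bar P$ and $\bar P'$ that induce the same law of $(R,RY,Z)$. For bounded $h$ and any $n$, every estimator of $E\{h(Y)\}$ has maximal expected absolute error over the two families at least $|\int h\,d\bar P-\int h\,d\bar P'|/2$.*

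*Proof.* Let $U(X)$ be uniform on $[0,1)$, and divide $[0,1)$ into $L$ equal bins. Cut each bin into pieces in the proportions $\pi_i$. Rotate the pieces cyclically by a uniform random shift, independently in each bin. This defines a random member of the family.

Given covariates in distinct bins, the labels $i$ of the observations are independent with law $\pi$. Two covariates share a bin with probability at most $n^2/L$. The averaged law of the sample is therefore within $n^2/L$ of $(P_X\times\bar P)^n$ in total variation.

The same holds for the second family, and the two product laws agree on the observed data. Truncate the estimator to $[\inf h,\sup h]$, add the two average risks, apply the triangle inequality, and let $L\to\infty$. ∎

*Proof of Theorem 3.* Fix $k$ and choose $j\ne k$. Write $f_k^0(z)$ and $f_k^0(y\mid z)$ for the marginal and conditional densities, and put

$$
\chi(z,y)=f_k^0(y\mid z)\{f_j^0(z)-f_k^0(z)\}.
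$$

This function is bounded and integrates to zero. Let $s=c_0\bar\epsilon_k$ and $v=c_0\bar\eta_k$ for a small constant $c_0$. For $\sigma=\pm1$, set

$$
f_k^\sigma=f_k^0+\sigma v\chi,\qquad a_k^\sigma=1+\sigma s+sv,\qquad a_j^\sigma=1-sv .
$$

All other densities and odds keep their values under $P_0$.

Consider the measure that has density $f_l^\sigma/(2K)$ on $\{R=1,Y\in\mathcal Y_l\}$ and $a_l^\sigma f_l^\sigma/(2K)$ on $\{R=0,Y\in\mathcal Y_l\}$, for each $l$. Its mass is $2\pi_\sigma$, where $\pi_\sigma=\{1+\sigma s/(2K)\}/2$. Normalize it to a law $P^\sigma$, and form the family with weights $\pi_\sigma$ and the covariate law of $P_0$.

We check that this family lies in $\mathcal P(\bar\epsilon,\bar\eta)$. Each member satisfies Assumption 1, and satisfies (1) with $\gamma_0=0$. For small $c_0$, its densities lie in the sets $\mathcal Q_l$ and its odds lie in $[1/2,2]$. Each $\nu_l$ is at least half its value under $P_0$, so Assumption 2(iii) and (3) hold. The constants $1\pm sv$ belong to the propensity score models. Hence $\epsilon_k\le s$ and $\eta_k\le v\sup|\chi|$, and all other errors are zero, as required for small $c_0$.

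The average $\bar P$ agrees with $P_0$ on $\{R=1\}$. On $\{R=0\}$, the difference $\bar P-P_0$ has density

$$
\frac{sv}{2K}(f_k^0+\chi)\ \text{ on stratum }k,\qquad -\frac{sv}{2K}f_j^0\ \text{ on stratum }j,
$$

and is zero elsewhere. Now $f_k^0+\chi=f_k^0(y\mid z)f_j^0(z)$ is a probability density with the same $Z$-marginal as $f_j^0$. Thus $\bar P$ and $P_0$ have the same observed-data law.

The means of $Y$ under $f_k^0+\chi$ and $f_j^0$ lie in the disjoint intervals $\mathcal Y_k$ and $\mathcal Y_j$. The outcome means under $\bar P$ and $P_0$ therefore differ by a fixed nonzero multiple of $sv$. Lemma A3, with $\{P_0\}$ as the second family, gives the lower bound $c\bar\epsilon_k\bar\eta_k$.

Finally, starting from $P_0$, move probability $c_0n^{-1/2}$ from one stratum to another, keeping $w=1$ and all the $f_l^0$. The new law lies in $\mathcal P(0,0)$, and its mean differs from that of $P_0$ by a nonzero multiple of $c_0n^{-1/2}$. The Kullback–Leibler divergence between the samples is at most $Cc_0^2$. Le Cam's two-point inequality gives the lower bound $cn^{-1/2}$. Averaging the $K+1$ lower bounds proves the theorem. ∎

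### Proof of Proposition 1

(i) Take $u$ to be the vector of category indicators. The first claim follows from compactness of the convex hulls.

For the second, suppose that $\sum c_kq_k=0$, with $c\ne0$ and each $q_k$ in the hull of $\mathcal Q_k^\circ$. Summing the coordinates gives $\sum c_k=0$. Using product weights, write $q_k=\sum_i\pi_iq_k^i$, with $q_k^i\in\mathcal Q_k^\circ$ and $\pi$ common to all $k$.

Let $P_v^i$ have $\mathrm{pr}(I_k=1,Z=z)=q_k^i(z)/(2K)$ and odds $1+vc_k$ at level $k$. For small $v$ these are probability laws. Their average has an observed-data law that does not depend on $v$, while the probability of level $k$ is $(2+vc_k)/(2K)$. Apply Lemma A3 with two values of $v$.

(ii) Use Lebesgue densities and no covariates. The functions $\psi(z)=\int_{\mathcal Y_2}h(y)f_2^0(z,y)\,dy$, with $h$ bounded, are dense in $C[0,1]$. Indeed, a signed measure annihilating all of them has a Laplace transform that vanishes on an interval, and is therefore zero.

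Choose such a $\psi$ that is a positive density uniformly close to $f_1^0(z)$. Put $f_1=\psi(z)p(y\mid z)$, where $p\propto f_1^0(y\mid z)e^{ry}$. The mean of $Y$ under $f_1$ is strictly increasing in $r$. We can therefore choose an arbitrarily small $r$ for which $\iint yf_1\ne\iint yhf_2^0$.

Let $\mathrm{pr}(I_k=1)=1/4$, with odds $1+v$ on the first stratum and $1-vh(y)$ on the second. The subdensity of $Z$ among nonrespondents is $\{\psi(z)+f_2^0(z)\}/4$, which does not depend on $v$. The outcome mean has derivative $(\iint yf_1-\iint yhf_2^0)/4\ne0$ in $v$. Two small values of $v$ give the required laws. ∎

### Regularity conditions

Theorem 1 uses the following conditions.

(a) The parameters range over a product of compact sets, on which $M$ has rank $K$. The scores, and the functions $D$ and $Rw_\theta D$ for $D=d_kH$, $G-\Pi G$, $Y$ and $\delta$, are continuously differentiable in $(\beta,\theta)$. They and their derivatives have a square-integrable envelope.

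(b) The limiting score equations have a unique solution $\beta^*$, whose $k$th component is the true value when the $k$th outcome model is correct. At $\beta^*$, the limit of $U_0=\dots=U_K=0$ has a unique solution. The joint solution is interior and has a nonsingular Jacobian.

(c) In case (i), for each $k$ the equation $E[I_ke^{\mathrm{OR}(Y\mid X;\gamma_0)}H\{a(X;\alpha_k)-a_k(X)\}]=0$ has a solution in the parameter set.

For $K=1$, condition (c) only says that the equation for $\alpha$ can be solved at the true $\gamma$.

Assumption 2 can hold for a continuous outcome with any $K$. Let $t=y$ and $\lambda_k=\lambda^Z\times\lambda_k^Y$, with $\lambda_k^Y$ nonatomic. Let $g^0$ be bounded and complete, in the sense that $\sum_k\int h(y)g_k^0(z,y)\,d\lambda_k^Y=0$ for almost all $z$ forces a bounded $h$ to vanish almost everywhere. Consider the $2K$ functions

$$
1(y\in\mathcal Y_k)\,e^{\gamma y},\qquad 1(y\in\mathcal Y_k)\,\frac{e^{\gamma'y}-e^{\gamma y}}{\gamma'-\gamma},
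$$

where the ratio is read as $ye^{\gamma y}$ if $\gamma=\gamma'$. They are linearly independent. By completeness, some bounded $u$ makes their integrals against $ug^0$ linearly independent vectors.

This independence persists near $(\gamma,\gamma')$. Stacking the functions $u$ from a finite cover of $\Gamma^2$ bounds the smallest singular value of these $2K$ vectors away from zero on $\Gamma^2$. The bound persists when $g_k$ ranges over the densities in a small closed $L^2$ ball $\mathcal Q_k$ around $g_k^0$. This gives Assumption 2(ii) and $\rho\ge c|\gamma-\gamma'|$. Since the odds are bounded, Assumption 2(iii) follows.
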